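# One More Demonstrator than Actions: Identifying Latent Actions and Dynamics without Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can hidden actions be recovered from demonstrators who give every action positive probability? Schur (2026) identifies latent actions and stochastic dynamics from action-free trajectories when the demonstrators' policies are sufficiently scattered. That condition excludes every softmax policy, and for such policies the minimum-volume criterion is always wrong. We prove that the softmax form is itself a source of identifiability. With $k$ actions, $k+1$ generic softmax networks identify the policies and an arbitrary transition kernel with linearly independent action effects, up to one global permutation. In general $k$ do not. If the demonstrators are instead entropy-regularized optimal agents with unknown state rewards, then $k+5$ of them identify almost every Markov decision process with $N\ge k\ge3$ states, however large $N$ is, and $k+2$ do not. For optimal agents we also identify the set of achievable transitions for arbitrary action spaces, including continuous ones. Finally, we prove stability, and a root-$n$ rate for unregularized maximum likelihood in finite spaces.

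## 1 Introduction

Video records what happened but not which controls were used. Latent action models try to infer the missing controls, so that passive data can be used for imitation and planning. In a stochastic environment this requires separating the agent's choices from chance.

Schur (2026) proposed to do so by comparing demonstrators who share an environment. At each observation, their next-observation laws are different mixtures of the same $k$ action effects. If the mixing weights are sufficiently scattered, the true effects span the smallest simplex containing these mixtures. Scattering, however, requires exact zeros: at every observation, each action must be ruled out by some demonstrator. Softmax networks never satisfy this. Neither do the noisily rational agents of inverse reinforcement learning. The problem is thus left open for the standard models of a stochastic demonstrator.

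We show that these models are identifiable for a different reason. The ambiguity in a mixture is linear in the action probabilities, while the structure of a softmax policy is algebraic in their logarithms. With enough demonstrators, only relabelings respect both. The proofs extend identities that hold for the observed policies to all policies, including nearly deterministic ones that nobody demonstrated.

Very few demonstrators are needed, and their number does not depend on the size of the observation space.

| Demonstrators | Dynamics | Enough | Not enough |
|---|---|---|---|
| Softmax networks of any size (Theorem 4.1) | Any with independent effects | $k+1$ | $k$ |
| Softmax over $d$ arbitrary unknown features (Theorem 4.2) | Any with independent effects | $k+d+3$ | $k+d+1$ |
| Soft-optimal for unknown rewards (Theorem 4.3) | Almost any, with $N\ge k\ge 3$ states | $k+5$ | $k+2$ |

The first threshold is exact. Theorem 4.4 uses more demonstrators and removes both the linear independence and the finiteness of the action set.

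These results replace scattering by a behavioral model, so they complement the scattered case and do not contain it. Proposition 4.1 shows that some such restriction is unavoidable.

## 2 Related Work

ILPO and LAPO learn latent actions from observations alone (Edwards et al., 2019; Schmidt and Jiang, 2024). Lachapelle (2025) proves identifiability for an objective of this kind when transitions are deterministic. Levine et al. (2025) compare agents in order to learn controllable state representations. Our setting is that of Schur (2026), whose argument uses the minimum-volume theory of Fu et al. (2018). Barbarino et al. (2025) make that theory robust to noise under a quantitative scattering condition, which still requires zeros.

In econometrics, Henry et al. (2014) study mixtures in which an observed variable shifts only the weights, and describe the resulting $k(k-1)$-dimensional ambiguity. Hu and Xin (2020) identify dynamic models with unobserved choices from restrictions on the state process. The closest precedent for our mechanism is Hausman et al. (1998), where the nonlinearity of a binary choice model identifies constant misclassification rates. Here the counterpart of the misclassification matrix is an arbitrary function of the observation.

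Soft-optimal agents go back to Rust (1987) and Ziebart et al. (2010). Their rewards have been studied with observed actions, both for identification (Cao et al., 2021; Rolland et al., 2022) and for joint estimation with the dynamics (Herman et al., 2016). We observe neither actions nor rewards, and the dynamics are unknown.

Several tools are borrowed. Lemma A.1 is a classical functional form of the Lindemann–Weierstrass theorem (see Ax, 1971). Passing from local to global uniqueness with one spare component is familiar from tensor decomposition (Casarotti and Mella, 2023). Symmetry of demand derivatives is used for identification by Allen and Rehbeck (2019). The dimension count for Theorem 4.4(b) follows Sontag (2002).

## 3 Problem Setting

At observation $o\in\mathcal O$, demonstrator $e\in[m]$ draws a hidden action $a\in[k]$ from $\pi_e(\cdot\mid o)$, where $k\ge2$. The data are triples $(o_t,o_{t+1},e)$. Throughout we assume the following.

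**Assumption 1 (Shared dynamics).** Given $(o_t,a_t)=(o,a)$, the next observation has a law $t_{o,a}$ that depends neither on the past nor on $e$.

**Observable and latent objects.** Let $T_o=[t_{o,1}\cdots t_{o,k}]$, and let $\Pi_o\in\mathbb R^{k\times m}$ have the policies as columns. The observable laws $p(\cdot\mid o,e)$ are the columns of
$$P_o=T_o\Pi_o .$$
The effects are *independent* at $o$ if the measures $t_{o,a}$ are linearly independent. They *overlap* if $t_{o,a}\le Ct_{o,b}$ for some constant $C$ and all $o,a,b$.

Logits live in $\mathcal V=\mathbb R^k/\mathbb R\mathbf 1$, which we identify with $\mathbb R^{k-1}$ by setting the last coordinate to zero. The softmax $\rho$ is an analytic diffeomorphism from $\mathcal V$ onto the open simplex. Standard basis vectors are written $\delta_a$.

**Goal.** A *competitor* is a model $(\tilde T,\tilde\Pi)$ with the same observable laws. It has $k$ actions except in Section 4.4. It is a *relabeling* at $o$ if $\tilde\Pi_o=\Sigma_o\Pi_o$ and $\tilde T_o=T_o\Sigma_o^\top$ for a permutation matrix $\Sigma_o$. We want every competitor to be a relabeling.

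Suppose the effects are independent at $o$ and $\operatorname{rank}\Pi_o=k$. Then the columns of $P_o$ span a space of dimension $k$, so $k$ can be read from the data. Both $T_o$ and $\tilde T_o$ are bases of this space. Comparing total masses gives
$$\tilde\Pi_o=A_o\Pi_o,\qquad \tilde T_o=T_oA_o^{-1},\qquad A_o\in\mathrm{GL}(k),\qquad \mathbf 1^\top A_o=\mathbf 1^\top. \tag{1}$$

## 4 Theoretical Guarantees

We first record why diversity alone cannot help. We then treat network policies, policies with shared features, and optimal policies. All theorems are proved in Appendix A.

**Proposition 4.1 (Non-identifiability with full support).** *If $\Pi_o$ has positive entries and the effects are independent at $o$, then for every $m$ there is a continuum of competitors of strictly smaller volume.*

Indeed, let $M=(1-\epsilon)I+\frac\epsilon k\mathbf 1\mathbf 1^\top$. For small $\epsilon>0$ the pair $(T_oM,M^{-1}\Pi_o)$ is a valid model, and its Gram determinant is smaller by the factor $(1-\epsilon)^{2(k-1)}$. This is an instance of the ambiguity in Henry et al. (2014).

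### 4.1 Global identifiability from $k+1$ network policies

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This covers networks of any depth and width built from linear layers, ReLU or leaky ReLU units, products, max-pooling and layer normalization.

**Assumption 2 (Network policies).** The set $\mathcal O\subseteq\mathbb R^D$ is open, connected and semialgebraic, $m=k+1$, and:

1. $\pi_e(\cdot\mid o)=\rho(x_e(o))$ with $x_e:\mathcal O\to\mathcal V$ continuous and semialgebraic;
2. no nonzero integer combination of the logits $x_{e,a}$, $e\le k+1$, $a<k$, is constant on a nonempty open set;
3. the set of $o$ at which the rows of $\Pi_o$ are pairwise distinct is connected;
4. the effects are independent at almost every $o$.

The dynamics need no parametric form and no continuity. Conditions 2 and 3 express diversity, and they hold generically.

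**Proposition 4.2 (Generic networks are diverse).** *Let $x_e=W_e\varphi_e+b_e$, where each $\varphi_e$ is continuous, semialgebraic and constant on no nonempty open set. Then conditions 2 and 3 hold for almost every $(W_e,b_e)_e$.*

The feature maps $\varphi_e$ may coincide. If they are bounded, the policies may all be arbitrarily close to uniform.

**Theorem 4.1 (One more demonstrator than actions).** *Let Assumption 2 hold. Let $(\tilde T,\tilde\Pi)$ satisfy condition 1, and suppose $\tilde T_o\tilde\Pi_o=P_o$ for almost every $o$. Then there is a single permutation matrix $\Sigma$ with*
$$\tilde\Pi_o=\Sigma\Pi_o\ \text{ for all }o,\qquad \tilde T_o=T_o\Sigma^\top\ \text{ for almost all }o .$$
*In contrast, suppose that $m=k$, that the effects overlap, and that $\sup_o\|\Pi_o^{-1}\|<\infty$. Then every sufficiently small change of the output biases extends to a competitor.*

The competing network may have any architecture and size. Once $T$ is known, the policy of any further demonstrator follows from linear independence, with no assumption on its form. As in Schur (2026), action labels are needed only to fix $\Sigma$.

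### 4.2 Statewise identifiability with unknown features

We next allow arbitrary dependence on the observation, and restrict only how demonstrators differ:
$$\pi_e(\cdot\mid o)=\rho(\Phi_o\theta_e+c_o),\qquad \Phi_o\in\mathbb R^{(k-1)\times d},\quad c_o\in\mathcal V,\quad\theta_e\in\mathbb R^d. \tag{2}$$
Here $d\ge1$, and $\Phi$, $c$ and $\theta$ are all unknown. This model covers a shared representation with demonstrator-specific linear heads.

**Theorem 4.2 (Shared features).** *Fix $N\ge(k+1)\lceil d/(k-1)\rceil$ observations in any observation space. For almost every value of $(\Phi_o,c_o)$ at these observations and of $\theta_1,\dots,\theta_m$, and for all independent effects, the following hold at these observations.*

1. *If $m\ge k+d+3$, every competitor of the form (2) is a relabeling.*
2. *If $m\le k+d+1$ and the effects overlap, some competitor of the form (2) is not a relabeling.*

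For example, let the features be drawn from a Gaussian process with nondegenerate marginals, and let the $\theta_e$ be drawn independently from a density. With $m\geq k+d+3$, any given observation is then identified almost surely.

### 4.3 Identifiability from optimal demonstrators

Let $\mathcal O=[N]$. Demonstrator $e$ has an unknown state reward $r_e$, and all demonstrators share an unknown action reward $c(o,a)$, such as a cost of effort. They are *soft-optimal* with discount $\gamma\in(0,1)$:
$$\begin{gathered}Q_e(o,a)=r_e(o)+c(o,a)+\gamma\langle t_{o,a},V_e\rangle,\\ V_e(o)=\log\sum_a\exp Q_e(o,a),\qquad \pi_e(\cdot\mid o)=\rho(Q_e(o,\cdot)).\end{gathered} \tag{3}$$

**Theorem 4.3 (Optimal demonstrators).** *Let $3\le k\le N$. For almost every $(T,c,r_1,\dots,r_m)$ the following hold.*

1. *If $m\ge k+5$, every soft-optimal competitor is a relabeling at every state. If $\gamma$ is known, each difference $r_e-r_f$ is identified up to an additive constant. When $k\ge5$ and $N\ge k+9$, it suffices that $m\ge k+4$.*
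2. *If $m\le k+2$, some soft-optimal competitor is not a relabeling.*

Statewise relabeling is an isomorphism of model (3), so it cannot be removed.

Theorems 4.2 and 4.3 have a common explanation. For local identification, hiding the actions is no worse than erasing the logits of $k$ demonstrators at each observation. One further demonstrator then makes the solution globally unique.

### 4.4 Arbitrary action spaces

Keep $\mathcal O=[N]$, but let the action set be any measurable space with a finite nonzero measure $\mu$. Take $c$ bounded and replace the sum in (3) by an integral. Let $\nu_o$ be the image of $\exp(c(o,a))\mu(da)$ under $a\mapsto t_{o,a}$, and define
$$F_o(\theta)=\log\int\exp\langle t,\theta\rangle\,\nu_o(dt),\qquad K_o=\operatorname{conv}\operatorname{supp}\nu_o .$$
Thus $K_o$ is the closure of the set of transition laws achievable at $o$ by policies with a density. If $\theta_e$ is the projection of $\gamma V_e$ onto $\mathbf 1^\perp\subset\mathbb R^N$, then $p(\cdot\mid o,e)=\nabla F_o(\theta_e)$. Let $H_o(\theta)$ be the Hessian of $F_o$, acting on $\mathbf 1^\perp$.

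**Assumption 3 (Coupled states).** We have $N\ge3$. For some $\theta$, the only linear maps $M$ of $\mathbf 1^\perp$ for which all $H_o(\theta)M$ are symmetric are multiples of the identity.

This holds for almost every environment with $k\ge2$ actions, including $k>N$. For any action space, it holds if only scalar maps preserve all the direction spaces of the sets $K_o$. Both facts are checked in Appendix A.5.

**Theorem 4.4 (Arbitrary action spaces).** *Let Assumption 3 hold, and consider a soft-optimal competitor. Suppose that either*

- *(a) there are infinitely many demonstrators, and the $\theta_e$ are dense in some ball of $\mathbf 1^\perp$; or*
- *(b) both models have at most $k$ actions, $m>kN^2$, and the rewards avoid a null set that depends only on the true environment and $k$.*

*Then $\tilde K_o=K_o$ for every $o$, and $\tilde\theta_e=\lambda\theta_e+b$ for a common $\lambda>0$ and $b$. Suppose further that both action sets are finite and that, in each model, no effect is a convex combination of the other effects at the same state. Then the competitor is a relabeling.*

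In case (a) the competitor's action space is unrestricted. That case holds almost surely for independent rewards drawn from a density that is positive on an open set. The sets $K_o$ determine the optimal value of every new state reward, through $V(o)=r(o)+\gamma\max_{t\in K_o}\langle t,V\rangle$.

## 5 Estimation

Identifiability from fit alone removes the need for volume and diversity penalties at the population level. We now quantify this.

**Network policies.** Networks of unbounded size can approximate the competitors of Proposition 4.1, so stability requires a bounded class.

**Theorem 5.1 (Stability).** *Let Assumption 2 hold with $\mathcal O$ bounded. Suppose $\|T_ou\|_{\rm TV}\ge\sigma\|u\|_\infty$ for some $\sigma>0$ and all $o,u$. Consider a family of logits that contains the truth and is jointly continuous and semialgebraic on $\overline{\mathcal O}\times\mathcal K$, where the weight set $\mathcal K$ is compact and semialgebraic. There are $C,\alpha>0$ such that every model with logits in this family, and with arbitrary dynamics, satisfies*
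$$\min_\Sigma\sup_o\|\tilde\Pi_o-\Sigma\Pi_o\|\le C\varepsilon^\alpha,\qquad \varepsilon=\sup_{o,e}\|\tilde p(\cdot\mid o,e)-p(\cdot\mid o,e)\|_{\rm TV}.$$

The transition error at $o$ is then $O(\varepsilon^\alpha/\sigma_{\min}(\Pi_o))$, since we may take $\alpha\le1$ and
$$(\tilde T_o\Sigma-T_o)\Pi_o=\tilde P_o-P_o+\tilde T_o(\Sigma\Pi_o-\tilde\Pi_o).$$

**Finite observation spaces.** Let $\mathcal O=[N]$. Write $\operatorname{err}$ for the Euclidean distance from a model $(\tilde T,\tilde\Pi)$ to the nearest statewise relabeling of the truth.

**Theorem 5.2 (Maximum likelihood).** *Take the setting of part 1 of Theorem 4.2 or 4.3. For almost every true parameter, including $T$, and every compact parameter set $\mathcal K$ containing it, there is $C$ such that $\operatorname{err}\le C\|\tilde P-P\|_F$ on $\mathcal K$. Given $n$ independent transitions for each $(o,e)$, the maximum likelihood estimator over $\mathcal K$ satisfies*
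$$\mathbb E\operatorname{err}^2\le 8C^2mN^2/n .$$

## 6 Conclusion

Demonstrators need not avoid any action for their actions to be identifiable. For softmax networks, one more demonstrator than actions is enough. For soft-optimal agents, a few more reveal the dynamics and the differences between their goals.

Three questions remain open. Theorems 4.2 and 4.3 leave one or two values of $m$ undecided. The constants in Section 5 are not explicit and may be large when the demonstrators are similar. Finally, we give no polynomial-time algorithm for maximizing the likelihood.

## A Proofs

We use standard properties of semialgebraic sets (Bochnak et al., 1998). A *Nash* function is one that is analytic and semialgebraic. Every semialgebraic function on an open set is Nash off a closed semialgebraic null set. A nonzero analytic function on a connected open set vanishes only on a null set.

### A.1 Proof of Theorem 4.1

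**Lemma A.1 (Independence of exponentials).** *Let $f_i,g_i$, $i\le r$, be Nash on a ball, with $f_i-f_j$ nonconstant for $i\ne j$. If $\sum_ig_i\exp f_i=0$, then every $g_i=0$.*

*Proof.* Take a counterexample with $r$ minimal, so that $r\ge2$ and no $g_i$ is zero. After shrinking the ball and dividing by the last term, $g_r=1$ and $f_r=0$. Each partial derivative of the relation is a shorter relation of the same kind, so its terms vanish. Hence $g_1\exp f_1$ is a nonzero constant, and $\exp f_1$ is Nash. Restrict to a segment on which $f_1$ has nonzero derivative, and invert $f_1$ there. This makes $\exp$ semialgebraic on an interval, which is false. ∎

For $x\in\mathcal V^{k+1}$, let $\kappa(x)\in\mathbb R^{k+1}$ be the vector of signed maximal minors of $[\rho(x_1)\cdots\rho(x_{k+1})]$. It spans the kernel of this matrix when the rank is $k$, and is zero otherwise.

**Lemma A.2 (Rigidity of softmax).** *Let $\xi,\eta:\mathbb R^\ell\to\mathcal V^{k+1}$ be affine maps. Suppose that $\xi$ is onto, that the components $\eta_e$ are not all equal, and that*
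$$\sum_e\kappa_e(\xi(z))\,\rho(\eta_e(z))=0\quad\text{for all }z. \tag{4}$$
*Then there is a permutation matrix $\Sigma$ with $\eta_e=\Sigma\xi_e$ for all $e$.*

*Proof. Step 1: a common linear map.* On a dense subset of the affine space $\{\xi_e=\xi_f\}$, the vector $\kappa$ is a nonzero multiple of $\delta_e-\delta_f$. By (4), $\eta_e=\eta_f$ on this space. Therefore $\eta_e-\eta_f=L_{ef}(\xi_e-\xi_f)$ for a linear map $L_{ef}$.

For distinct $e,f,g$, the differences $\xi_e-\xi_f$ and $\xi_f-\xi_g$ vary independently. Adding the two equations gives $L_{ef}=L_{fg}=L_{eg}$. Since $k+1\ge3$, all these maps equal one map $L$, which is nonzero by hypothesis. Thus
$$\eta_e=L\xi_e+h$$
for an affine map $h$ that does not depend on $e$.

*Step 2: second-order expansion.* If $p=\rho(x)$, then
$$\rho(x+\epsilon u)=p+J_p\big(\epsilon u+\tfrac{\epsilon^2}2\Gamma_p(u)\big)+O(\epsilon^3).$$
Here $J_p=\operatorname{diag}(p)-pp^\top$ is an isomorphism $\mathcal V\to\mathbf 1^\perp$, and $\Gamma_p(u)\in\mathcal V$ is the entrywise square of $u-\langle p,u\rangle\mathbf 1$.

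Let $\mathcal D=\{\xi_1=\dots=\xi_{k+1}\}$. Fix $z_0\in\mathcal D$, and put $p=\rho(\xi_1(z_0))$ and $q=\rho(\eta_1(z_0))$. Given $u\ne0$, set $u_1=u$, $u_2=-u$, $u_3=0$, and complete $u$ to a basis $u,u_4,\dots,u_{k+1}$ of $\mathcal V$. Move from $z_0$ along a line on which each $\xi_e$ has velocity $u_e$. Then $\eta_e$ has velocity $Lu_e+h'$ for some $h'$.

For small $\epsilon\neq0$, the kernel vector is determined up to scale by
$$\sum_e\kappa_e=0,\qquad\sum_e\kappa_e\big(u_e+\tfrac\epsilon2\Gamma_p(u_e)+O(\epsilon^2)\big)=0 .$$
This system is smooth in $\epsilon$ and has rank $k$ at $\epsilon=0$. It thus has a solution $\kappa^0+\epsilon\kappa^1+O(\epsilon^2)$ with $\kappa^0=(1,1,-2,0,\dots,0)$. The terms of order $\epsilon$ give
$$\sum_e\kappa^1_eu_e+\Gamma_p(u)=0.$$
Expand (4) in the same way. Since $\Gamma_q$ is quadratic, $\Gamma_q(h'+Lu)+\Gamma_q(h'-Lu)-2\Gamma_q(h')=2\Gamma_q(Lu)$. We obtain $L\sum_e\kappa_e^1u_e+\Gamma_q(Lu)=0$, and hence
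$$L\Gamma_p(u)=\Gamma_q(Lu). \tag{5}$$

*Step 3: $L$ is a permutation.* In $\mathcal V$ we have $\Gamma_p(u)-\Gamma_{p'}(u)=-2\langle p-p',u\rangle u$. Subtracting (5) at two points of $\mathcal D$ gives
$$\langle p-p',u\rangle Lu=\langle q-q',Lu\rangle Lu .$$
As $Lu\ne0$ on a dense set, $p-p'=L^\top(q-q')$, where $L^\top$ acts on $\mathbf 1^\perp$. The point $p$ ranges over the whole open simplex. So $L$ is invertible, and $q$ is an invertible affine function of $p$.

In particular the affine space $\eta_1(\mathcal D)$ has interior and equals $\mathcal V$. The affine map $p\mapsto q$ therefore maps the open simplex onto itself, so it permutes the vertices. Thus $q=\Sigma p$ and $L=\Sigma$.

*Step 4: $h=0$.* Relabel so that $L=I$. Let $v$ be the entrywise exponential of $h(z)$, and put $s_e=\langle v,\rho(\xi_e)\rangle$. Then $\rho(\eta_e)=\operatorname{diag}(v)\rho(\xi_e)/s_e$. By (4), the vector $(\kappa_e/s_e)_e$ is also in the kernel. For generic $z$, no $\kappa_e$ vanishes, so all $s_e$ equal one number $s$. Then $v-s\mathbf 1$ is orthogonal to the spanning vectors $\rho(\xi_e)$. Hence $h(z)=0$ in $\mathcal V$. ∎

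*Proof of Theorem 4.1.* Fix a ball $\mathcal B$ on which the true logits $x$ and the competing logits $\tilde x$ are Nash. Modulo constants, their coordinates generate a finitely generated torsion-free abelian group. Choose Nash functions $z_1,\dots,z_\ell$ representing a basis of it. Then
$$x=\xi(z),\qquad\tilde x=\eta(z)$$
for affine maps $\xi,\eta$ with integer linear parts. If $\xi$ were not onto, its linear part would have a nonzero integer left null vector, contrary to condition 2. So $\xi$ is onto.

By Lemma A.1, a Laurent polynomial in $\exp z_1(o),\dots,\exp z_\ell(o)$ that vanishes on $\mathcal B$ is the zero polynomial. We apply this twice, after clearing the positive softmax denominators.

First, $\kappa\circ\xi$ is not identically zero. Hence $\kappa(x(o))$ is not identically zero on $\mathcal B$, and $\Pi_o$ has rank $k$ almost everywhere there. By (1),
$$\tilde\Pi_o\text{ and }\Pi_o\text{ have the same row space for almost every }o. \tag{6}$$
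Our conclusion about policies uses the data only through (6).

Second, (6) and continuity give $\tilde\Pi_o\kappa(x(o))=0$ on $\mathcal B$. Therefore (4) holds on all of $\mathbb R^\ell$. The $\eta_e$ are not all equal, because $\tilde\Pi_o$ has rank $k\ge2$ somewhere. Lemma A.2 gives $\tilde\Pi_o=\Sigma\Pi_o$ on $\mathcal B$.

Such balls cover a set of full measure. So the finitely many closed sets $\{o:\tilde\Pi_o=\Sigma\Pi_o\}$ cover $\mathcal O$. They are disjoint on the connected set in condition 3, so one of them contains that set. That set is dense, since it contains every $o$ with $\operatorname{rank}\Pi_o=k$. Thus one $\Sigma$ works everywhere. Finally, $\tilde T_o\Sigma\Pi_o=T_o\Pi_o$ gives $\tilde T_o=T_o\Sigma^\top$ almost everywhere.

For $m=k$, a small change of biases changes $\Pi_o$ uniformly little. Then $\Pi_o\tilde\Pi_o^{-1}$ has unit column sums and is uniformly close to $I$. By overlap, the columns of $\tilde T_o=T_o\Pi_o\tilde\Pi_o^{-1}$ are probability measures, and $\tilde T_o\tilde\Pi_o=P_o$. ∎

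### A.2 Proof of Proposition 4.2

There are finitely many connected open sets, with dense union, on which all $\varphi_e$ are analytic. If an integer combination $\sum_e\langle n_e,x_e\rangle$ is constant on an open set, it is constant on one of these. Suppose $n_f\ne0$, and fix $o,o'$ in that set with $\varphi_f(o)\ne\varphi_f(o')$. Constancy imposes the nontrivial linear equation
$$\sum_en_e^\top W_e(\varphi_e(o)-\varphi_e(o'))=0$$
on $W$. There are countably many such equations, which proves condition 2.

For fixed $W$, the set where two given rows of $\Pi_o$ agree is a level set of a semialgebraic map $\mathcal O\to\mathbb R^{k+1}$. The level is a surjective linear function of the biases. Almost every level set is empty or has codimension at least $k+1\ge3$. Removing finitely many closed semialgebraic sets of codimension at least two leaves $\mathcal O$ connected. ∎

### A.3 A criterion for linear logits

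Consider model (2) at observations $o\in[N]$, with $N(k-1)>d$ and logits $x_{o,e}=\Phi_o\theta_e+c_o$. Let $T_o\in\mathbb R^{S\times k}$, $S\ge k$, have unit column sums. We allow negative entries, which only enlarges the class of competitors. There are two cases.

- In the *free* case, $\Phi$ is a free parameter.
- In the *tied* case, $S=N$, $\theta_e\in\mathbf 1^\perp$, $d=N-1$, and the rows of $\Phi_o$ are $t_{o,a}-t_{o,k}$.

In both cases $w=(T,\Phi,c,\theta)$ ranges over an affine space, and $w\mapsto\Phi$ is onto. Put $\Lambda(w)=(T,x)$ and $\Psi(w)=(P_o)_o$. Then $\Lambda$ is polynomial, and $\Psi=G\circ\Lambda$ for an analytic map $G$. Dots denote directional derivatives.

Call $m$ demonstrators *redundant* if there are $k$-element sets $I_o\subseteq[m]$ such that, for almost every $w$,
$$\dot T=0\ \text{ and }\ \dot x_{o,e}=0\text{ for all }o\text{ and }e\notin I_o\quad\Longrightarrow\quad\dot x=0 .$$
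We say that $o$ *keeps* the demonstrators outside $I_o$. Redundancy persists when a demonstrator is added, since it can be kept everywhere.

**Lemma A.3 (Local identifiability).** *If the demonstrators are redundant, then for almost every $w$ all $T_o$ and $\Pi_o$ have rank $k$, and $\ker D\Psi=\ker D\Lambda$.*

*Proof.* No nonzero integer combination of the polynomials $x_{o,e,a}(w)$, $a<k$, is constant: differentiate in $\theta_e$ and use that $\Phi$ is arbitrary. Lemma A.1 therefore gives the following.

(∗) *A nonzero Laurent polynomial in variables $X_{o,e,a}$, $a<k$, with coefficients polynomial in $w$, is nonzero at $X=\exp x(w)$ for almost every $w$.*

We set $X_{o,e,k}=1$. By (∗), each $\Pi_o$ has rank $k$ almost everywhere, as does each $T_o$.

At such a point suppose $\dot T_o\Pi_o+T_o\dot\Pi_o=0$. Multiplying by a right inverse of $\Pi_o$ gives $\dot T_o=-T_oB_o$ with $\mathbf 1^\top B_o=0$. It follows that $\dot\Pi_o=B_o\Pi_o$. Write $\dot w$ as a fixed linear function of $\dot T$ plus a direction $\zeta$ that leaves $T$ unchanged. Since $\dot x=\dot\pi/\pi$ in $\mathcal V$, we get
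$$\Big(\sum_bB_{o,ab}\frac{X_{o,e,b}}{X_{o,e,a}}\Big)_{a\in[k]}-R_{o,e}B-Dx_{o,e}\,\zeta=0\quad\text{in }\mathcal V \tag{7}$$
for all $(o,e)$. The linear maps $R_{o,e}$ and $Dx_{o,e}$ are polynomial in $w$.

View (7) as a linear system in $\zeta$ and the $Nk(k-1)$ off-diagonal entries of $B$. Let $q$ be the generic rank of $\zeta\mapsto Dx\,\zeta$. If the system has rank $Nk(k-1)+q$, then every solution has $B=0$, and so $\dot T=0$ and $\dot x=0$. By (∗), it suffices to attain this rank at one pair $(w,X)$, with $X$ chosen independently of $w$.

Take $w$ generic and write $I_o=\{e_{o,1},\dots,e_{o,k}\}$. For $e=e_{o,b}$, let $X_{o,e}$ be proportional to $\mathbf 1+(\tau-1)\delta_b$. For $e\notin I_o$, let $X_{o,e}=\mathbf 1$. Divide the $B$-columns by $\tau$ and let $\tau\to\infty$.

The column of $B_{o,ab}$ tends to $\delta_a$ in row block $(o,e_{o,b})$, and to zero elsewhere. Since $(\delta_a)_{a\ne b}$ is a basis of $\mathcal V$, these limits form a basis for the row blocks with $e\in I_o$. On the other row blocks, the $\zeta$-columns have rank $q$ by redundancy. The limit matrix has the required rank, and so does the matrix for large $\tau$. ∎

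**Lemma A.4 (Generic fibers).** *Let $\Psi,\Lambda$ be analytic maps on a Euclidean space, with $\ker D\Psi\subseteq\ker D\Lambda$ almost everywhere. Let $r$ be the maximal rank of $D\Psi$, and let $\mathcal N$ have $r$-dimensional Hausdorff measure zero. For almost every $w$, we have $\Psi(w)\notin\mathcal N$, and every $w_0$ with $\Psi(w_0)=\Psi(w)$ has a neighborhood on which, for some $C$,*
$$\|\Lambda(\cdot)-\Lambda(w_0)\|\le C\|\Psi(\cdot)-\Psi(w_0)\| .$$
*In particular, $\Lambda$ takes countably many values on this fiber.*

*Proof.* For a smooth map, the image of the set where the rank is below $r$ has $r$-dimensional measure zero (Federer, 1969, Theorem 3.4.3). Add this image to $\mathcal N$. Almost every point has rank $r$, and near any such point there are smooth coordinates in which $\Psi(a,b)=(a,0)$ with $a\in\mathbb R^r$. By Fubini's theorem, $\Psi^{-1}(\mathcal N)$ is null.

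Outside this set, every point $w_0$ of the fiber has rank $r$. The differential of $(\Psi,\Lambda)$ has rank at most $r$ almost everywhere, hence everywhere. So near $w_0$ the map $\Lambda$ is a smooth function of $a$ alone. This gives the inequality. Countably many such neighborhoods cover the fiber. ∎

**Lemma A.5 (A spare demonstrator).** *For almost every $\Phi$ and every $c$, the following holds. Let $A_o\in\mathrm{GL}(k)$ have unit column sums and not all be permutation matrices. Let $\mathcal L\subseteq\mathcal V^N$ be an affine space of dimension at most $d$. Then the set of $\theta$ for which some $y\in\mathcal L$ satisfies*
$$A_o\rho(\Phi_o\theta+c_o)=\rho(y_o)\quad\text{for all }o$$
*is null.*

*Proof.* Put $X_{o,b}=\exp((\Phi_o\theta+c_o)_b)$, with $X_{o,k}=1$, and $f_{o,a}=\sum_bA_{o,ab}X_{o,b}$. Suppose the set is not null. By analyticity it contains a ball. On this ball all $f_{o,a}$ are positive, and the functions $\log f_{o,a}-\log f_{o,a'}$ span a space $\mathcal Y$ of dimension at most $d$ modulo constants.

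Call $f_{o,a}$ *mixed* if it has at least two nonzero coefficients. We claim that the logarithms of the mixed forms are linearly independent modulo affine functions of $\theta$.

Let $\partial$ be differentiation in the first coordinate of $\theta$. Then $\partial X_{o,b}=\beta_{o,b}X_{o,b}$ with $\beta_{o,k}=0$. For almost every $\Phi$, the numbers $\beta_{o,b}$, $b<k$, are linearly independent over $\mathbb Q$. By Lemma A.1, the corresponding $X_{o,b}$ are then algebraically independent. Differentiating a relation among the logarithms therefore gives an identity of rational functions in indeterminates $X$:
$$\sum_i\alpha_i\,\frac{\partial f_i}{f_i}=\text{constant}.$$
The mixed forms $f_i$ have degree one. No two are proportional, because each $A_o$ is invertible and different observations use different variables. Also $f_i$ does not divide $\partial f_i$, since its terms have distinct multipliers $\beta_{o,b}$. The pole along $f_i=0$ forces $\alpha_i=0$, which proves the claim.

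Let $j_o$ be the number of mixed forms at $o$, and put $j=\sum_o\min(j_o,k-1)$. By the claim, $\mathcal Y$ has dimension $j$ modulo affine functions. The unmixed forms at $o$ are multiples of distinct $X_{o,b}$. Their log-ratios to one of them supply, over all $o$, another $N(k-1)-j$ affine functions in $\mathcal Y$. Their gradients depend linearly and surjectively on $\Phi$. For almost every $\Phi$, and for each of the finitely many possible patterns, these gradients thus have rank $\min(d,N(k-1)-j)$. Hence
$$d\ge\dim\mathcal Y\ge\min\big(d+j,\ N(k-1)\big).$$
Since $N(k-1)>d$, we get $j=0$. Each $A_o$ then has one nonzero entry per row, is invertible, and has unit column sums. It is a permutation matrix, a contradiction. ∎

**Proposition A.6 (Global criterion).** *Suppose the first $m-1$ demonstrators are redundant. In the free case suppose also that $m-1\ge d+1$. Then for almost every $w$, every competitor is a relabeling.*

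*Proof.* Apply Lemmas A.3 and A.4 to the first $m-1$ demonstrators. There are countably many possibilities for the competitor's $\tilde T$ and its logits on these demonstrators. Each determines the matrices $A_o$ in (1).

Each possibility also determines the affine space $\mathcal L=\tilde c+\operatorname{range}\tilde\Phi\subseteq\mathcal V^N$. In the tied case, $\tilde T$ determines $\tilde\Phi$, and the first demonstrator supplies a point of $\mathcal L$.

In the free case, $\mathcal L$ is the affine span of the $m-1$ logit vectors, provided that this span has dimension $d$. We arrange this as follows. The Zariski closure of the image of $\Lambda$ is irreducible, and it has dimension $r$ by Lemma A.3. The points where the span has dimension below $d$ form a proper subvariety, of dimension below $r$. Take its image under $G$ as the set $\mathcal N$ in Lemma A.4.

The last demonstrator must satisfy $A_o\rho(\Phi_o\theta_m+c_o)=\rho(y_o)$ for some $y\in\mathcal L$. By Lemma A.5, almost every $\theta_m$ excludes all of the countably many possibilities that are not relabelings. The exceptional set of $w$ is a projection of a Borel set, hence measurable, and Fubini's theorem finishes the proof. ∎

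### A.4 Proof of Theorems 4.2 and 4.3

*Sufficiency in Theorem 4.2.* We show that $k+d+2$ demonstrators are redundant in the free case. Let each observation keep demonstrators $1,\dots,d+1$ and one of the other $k+1$. By the bound on $N$, we can keep each of the latter at $\lceil d/(k-1)\rceil$ or more observations.

Generically, $\theta_1,\dots,\theta_{d+1}$ form an affine basis. Let $g$ be the affine map with $g(\theta_e)=\dot\theta_e$ on this basis, and put $u_e=\dot\theta_e-g(\theta_e)$. Then
$$\dot x_{o,e}=l_o(\theta_e)+\Phi_ou_e,\qquad l_o(\theta)=\dot\Phi_o\theta+\dot c_o+\Phi_og(\theta).$$
If the kept derivatives vanish, then $l_o$ vanishes on an affine basis, so $l_o=0$. Next, $\Phi_ou_e=0$ whenever $o$ keeps $e$. These matrices generically have joint rank $d$. So $u_e=0$ and $\dot x=0$.

Apply Proposition A.6 with $S=k$, and fix a suitable invertible $T$ by Fubini's theorem. For almost every $(\Phi,c,\theta)$, it follows that whenever matrices $A_o$ as in (1) make $(A_o\Pi_o)_o$ of the form (2), they are permutations. This statement does not involve $T$. By (1) it applies to all independent effects.

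*Sufficiency in Theorem 4.3.* Model (3) is the tied case, with $\theta_e$ the projection of $\gamma V_e$ onto $\mathbf 1^\perp$. For fixed $(T,c)$, equation (3) expresses $r_e$ as a smooth function of $V_e$. This function is bijective because the soft Bellman operator is a contraction. Its Jacobian is $I$ minus $\gamma$ times a stochastic matrix, which is invertible. So null sets of values correspond to null sets of rewards.

We claim that $k+j+1$ demonstrators are redundant whenever
$$(k+j)\Big\lceil\frac{N-1}{k-1}\Big\rceil\le jN. \tag{8}$$
Let each state keep demonstrator $1$ and $j$ of the other $k+j$, assigned cyclically. By (8), each is kept by at least $\lceil(N-1)/(k-1)\rceil$ states. If $\dot T=0$ and the kept derivatives vanish, then $\Phi_o(\dot\theta_e-\dot\theta_1)=0$ at these states. Generically this forces $\dot\theta_e=\dot\theta_1$. Then $\dot x_{o,e}=\dot x_{o,1}=0$ everywhere.

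The ceiling in (8) is at most $(N+k-3)/(k-1)$. For $j=3$, inequality (8) therefore follows from $(k+3)(k-3)\le2N(k-3)$, which holds for $N\ge k\ge3$. For $j=2$, it follows from $(k+2)(k-3)\le N(k-4)$, which holds for $k\ge5$ and $N\ge k+9$. Proposition A.6 gives identification for $m\ge k+j+2$.

The stacked matrix $\Phi$ is generically injective, so $(T,\Pi)$ and $\gamma$ determine $V_e-V_f$ up to a constant. The claim on rewards follows from
$$r_e(o)-r_f(o)=\log\frac{\pi_e(a\mid o)}{\pi_f(a\mid o)}+(V_e-V_f)(o)-\gamma\langle t_{o,a},V_e-V_f\rangle .$$

*The lower bounds.* The $S\times m$ matrices of rank $k$ with unit column sums form a manifold of dimension $k(S-1)+(k-1)(m-k)$. Thus, generically,
$$\operatorname{rank}D\Psi\le Nk(S-1)+N(k-1)(m-k),\qquad\operatorname{rank}D\Lambda=Nk(S-1)+q,$$
where $q$ is the rank of $Dx$ with $T$ fixed.

In the free case with $m=k+d+1$, the logit vectors are any $m$ points of $\mathcal V^N$ in an affine $d$-plane. So $q=N(k-1)(d+1)+dk$. In the tied case with $m=k+2$, we have $q=N(k-1)+(k+1)(N-1)$. The difference $q-N(k-1)(m-k)$ is $dk$ in the first case and $2N-k-1$ in the second. Both are positive.

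By the constant rank theorem, a curve through a generic $w$ keeps $\Psi$ fixed while $\Lambda$ has nonzero derivative. This gives matrices $A_o$ as in (1), arbitrarily close to $I$ and not all equal to $I$, for which $(A_o\Pi_o)_o$ remains in the model. They are not all permutations. If the effects overlap, $T_oA_o^{-1}$ consists of probability measures.

In the free case the matrices $A_o$ can be used with any $T$. In the tied case almost every stochastic $T$ overlaps, and rewards for the competitor are obtained from (3). Discarding demonstrators gives the result for smaller $m$. ∎

### A.5 Proof of Theorem 4.4

Let $U_o\subseteq\mathbf 1^\perp$ be the direction space of $K_o$. We use the following fact about exponential families (Brown, 1986, Theorem 3.6). The gradient $\nabla F_o(\theta)$ depends only on the projection of $\theta$ onto $U_o$, and it maps $U_o$ diffeomorphically onto the relative interior $\operatorname{ri}K_o$. Moreover $H_o(\theta)$ is positive semidefinite with range $U_o$.

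*On Assumption 3.* The assumption says that a linear system in $M$, analytic in $\theta$, has the largest possible rank. So it holds for a dense set of $\theta$. It also implies $\bigcap_o\ker H_o=0$, since otherwise a rank-one map into this intersection would violate it.

If $H_oM$ is symmetric, then $M^\top U_o\subseteq U_o$. This gives the sufficient condition in Section 4.4. As an example, take $t_{o,a}=\mathbf 1/N+\epsilon_au_o$ with $u_o=\delta_o-\mathbf 1/N$ and nonconstant $\epsilon_a\in(0,1)$. Each $u_o$ must be an eigenvector of $M^\top$. The only linear relation among them is $\sum_ou_o=0$, so the eigenvalues coincide. By analyticity, the assumption holds for almost every environment with $k\ge2$ actions.

*Step 1: a smooth correspondence.* Let $\mathcal G$ be the set of $\theta\in\mathbf 1^\perp$ for which some $\tilde\theta$ satisfies $\nabla\tilde F_o(\tilde\theta)=\nabla F_o(\theta)$ for all $o$. Suppose $\mathcal G$ is dense in an open ball $\mathcal B$, as it is in case (a).

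The set $\nabla F_o(\mathcal B)$ is relatively open in the affine hull of $K_o$. It lies in $\tilde K_o$ by continuity, and it contains a point $p_0\in\operatorname{ri}\tilde K_o$. The segment from $p_0$ to any point of this set can therefore be prolonged within $\tilde K_o$. Hence the whole set lies in $\operatorname{ri}\tilde K_o$, and
$$g_o=(\nabla\tilde F_o|_{\tilde U_o})^{-1}\circ\nabla F_o$$
is smooth on $\mathcal B$.

On $\mathcal G\cap\mathcal B$, the tuple $(g_o)_o$ lies in the range of the linear map $\tilde\theta\mapsto(\operatorname{proj}_{\tilde U_o}\tilde\theta)_o$. By continuity it does so on all of $\mathcal B$. A linear right inverse yields a smooth map $g:\mathcal B\to\mathbf 1^\perp$ with $\nabla\tilde F_o\circ g=\nabla F_o$ for all $o$.

*Step 2: symmetry.* Differentiating gives $\tilde H_o(g)Dg=H_o$. The $H_o$ have no common kernel, so $Dg$ is invertible. Then $H_o(Dg)^{-1}=\tilde H_o(g)$ is symmetric for every $o$. By Assumption 3 and continuity, $Dg=\lambda(\theta)I$ on $\mathcal B$.

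Each coordinate of $g$ thus depends only on the same coordinate of $\theta$, and all have the same derivative. Since $N-1\ge2$, $\lambda$ is constant. It is positive because the Hessians are positive semidefinite and not all zero. By analyticity, for some $b$,
$$\nabla\tilde F_o(\lambda\theta+b)=\nabla F_o(\theta)\qquad\text{for all }\theta\in\mathbf 1^\perp\text{ and all }o. \tag{9}$$
Comparing ranges gives $\tilde K_o=K_o$. The map $(\nabla F_o)_o$ is injective on $\mathbf 1^\perp$, because $\sum_oF_o$ is strictly convex there. So (9) also gives $\tilde\theta_e=\lambda\theta_e+b$.

*Step 3: finite action sets.* Under the last hypothesis of the theorem, the effects at $o$ in both models are exactly the vertices of $K_o$. Match their labels. Integrating (9) gives
$$\sum_a\tilde\alpha_a\exp(\lambda\langle t_{o,a},\theta\rangle)=\Big(\sum_a\alpha_a\exp\langle t_{o,a},\theta\rangle\Big)^\lambda .$$
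Here $\alpha_a=\nu_o(\{t_{o,a}\})$, and $\tilde\alpha_a$ is proportional to $\tilde\nu_o(\{t_{o,a}\})\exp\langle t_{o,a},b\rangle$.

Choose a state with at least two vertices and a direction $u$ with distinct values $\langle t_{o,a},u\rangle$. Let $\Delta$ be the gap between the two largest. Along $\theta=\tau u$, as $\tau\to\infty$, the relative correction to the leading term has exact order $\exp(-\lambda\Delta\tau)$ on the left and $\exp(-\Delta\tau)$ on the right. So $\lambda=1$. Lemma A.1 now gives $\tilde\alpha=\alpha$ at every state. Together with $\tilde\theta_e=\theta_e+b$, this shows that the policies agree.

*Step 4: case (b).* The competitor's measures $\tilde\nu_o$ are described by a parameter $\omega$ of dimension $kN^2$. The corresponding sets $\mathcal G_\omega$ form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, a set with empty interior has less than full dimension and is null. Also, the union of a definable family has dimension at most that of the parameter set plus the largest dimension of a member (van den Dries, 1998, Chapter 4).

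So the union of the products $\mathcal G_\omega^m$, over those $\omega$ for which $\mathcal G_\omega$ has empty interior, has dimension at most
$$kN^2+m(N-2)<m(N-1).$$
Almost every $(\theta_1,\dots,\theta_m)$ avoids this union. For such demonstrators, the set $\mathcal G_\omega$ of every competitor contains a ball, and Steps 1–3 apply. Null sets transfer to rewards as in Appendix A.4. ∎

### A.6 Proof of Theorems 5.1 and 5.2

*Theorem 5.1.* Write $|\cdot|_\infty$ for the largest absolute entry of a matrix, and normalize $\|\cdot\|_{\rm TV}$ so that probability measures have norm one. For weights $\psi\in\mathcal K$, put
$$f(\psi)=\max_{o\in\overline{\mathcal O}}\ \min_{|A|_\infty\le1/\sigma}|A\tilde\Pi_o-\Pi_o|_\infty,\qquad g(\psi)=\min_\Sigma\max_{o\in\overline{\mathcal O}}\|\tilde\Pi_o-\Sigma\Pi_o\| .$$
Both functions are continuous. They are subanalytic, since $\exp$ is evaluated only on a bounded interval. If $f(\psi)=0$, then (6) holds, because $\Pi_o$ has rank $k$ almost everywhere. The proof of Theorem 4.1 then gives $g(\psi)=0$.

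For continuous subanalytic functions on a compact subanalytic set, this inclusion of zero sets implies $g\le Cf^\alpha$ for some $C,\alpha>0$. This is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4).

By the Hahn–Banach theorem, the coordinate functionals of the basis $T_o$ extend to all finite signed measures with norm at most $1/\sigma$. Applying them to $\tilde T_o\tilde\Pi_o-T_o\Pi_o$ shows that $f(\psi)\le\varepsilon/\sigma$. ∎

*Theorem 5.2.* Suppose the Lipschitz bound fails along a sequence in $\mathcal K$. Since $\operatorname{err}$ is bounded, $\tilde P\to P$ along it. A subsequence converges to a point $w_0$ of the true fiber, which is a relabeling by Proposition A.6. Lemmas A.3 and A.4, applied to all $m$ demonstrators, give a Lipschitz bound near $w_0$. This is a contradiction.

Let $\bar p_{o,e}$ be the empirical transition laws, and put $Z=\sum_{o,e}\mathrm{KL}(\bar p_{o,e}\,\|\,p(\cdot\mid o,e))$. Bounding KL by the $\chi^2$ divergence gives $\mathbb EZ\le mN(N-1)/n$. The same sum for the maximum likelihood estimate $\hat P$ is at most $Z$. Pinsker's inequality and the triangle inequality give $\|\hat P-P\|_F^2\le8Z$, and the claim follows. ∎
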